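# The Minimax Error of Reachability-Based Robust Aggregation under High-Dimensional Gaussian Privacy Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private federated learning methods such as AByzDPFL screen noisy uploads by density clustering with a majority neighbourhood size, and then clip and average them. Applied to the uploads, these steps see only reachability distances and norms. We ask how accurate a weighted sum of the uploads can be if its weights depend only on this information.

We consider one round with $m$ clients, of whom $f\le(1/2-\eta)m$ are Byzantine. The noise is isotropic Gaussian of scale $\sigma$ in dimension $d\ge400m$, and the benign updates lie within $O(\sigma)$ of an unknown target. For large $m$, the minimax mean squared error is
$$\Theta\big(\sigma^2d\,(1/m+f^{3/2}/m^2)\big).$$
The lower bound comes from an attack that changes no reachability distance and no norm. The upper bound comes from a Lovász-type theta function of the neighbourhood graph. A polynomial-time rule attains $O(\sigma^2d(1/m+f/m^{3/2}))$, which is optimal for a constant fraction of attackers. Under the planted clique conjecture, and for polynomial $d\ge m^4$, no polynomial-time rule of this kind with convex weights of size $O(1/m)$ improves on that rate by a power of $m$.

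**Keywords:** federated learning, differential privacy, Byzantine robustness, density clustering, Lovász theta function

## 1 Introduction

In private federated learning, clients add noise to their updates and the server must remove poisoned uploads. The noise makes this difficult, because it places all benign uploads at nearly the same large distance from each other.

AByzDPFL [1] responds by adapting the clustering radius to the noise. Its aggregator, NARA, sets $\mathrm{MinPts}=\lceil m/2\rceil$ and gives client $i$ the radius
$$\mathrm{Eps}_i=\max\{\sigma\sqrt{2d},\ \mathrm{kDist}_i\},$$
where $\mathrm{kDist}_i$ is the distance to its MinPts-th nearest neighbour. Two clients are joined when their distance is at most the larger of their radii. The selected uploads are clipped to their median norm and averaged.

The radius $\sigma\sqrt{2d}$ is essentially the median distance between two benign uploads. The neighbourhood graph is therefore a dense random graph, whose edges are decided by small fluctuations of the noise. This suggests a question: **how much protection could the best possible rule extract from these radii, this graph and these norms?**

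We answer it for all weighted sums whose weights depend only on the norms and on the reachability distances $\max\{\mathrm{kDist}_i,\|w_i-w_j\|\}$ between uploads. We call these *reachability rules*. The following results concern one round, in the model stated in the abstract.

1. **An invisible attack.** Attackers can pull together pairs that are already mutual neighbours without changing anything the rule sees. This forces error $\Omega(\sigma^2d(1/m+f^{3/2}/m^2))$ unless the zero vector is already that accurate (Theorem 1).
2. **A matching rule.** An exponential-time rule attains this error (Theorem 2). Thus attackers cost only a constant factor exactly when $f=O(m^{2/3})$.
3. **A polynomial-time rule.** One semidefinite program gives error $O(\sigma^2d(1/m+f/m^{3/2}))$ (Theorem 2). For $f=\Theta(m)$ this is optimal in the class, and it is smaller than the error of NARA by a factor $\Omega(\sqrt m)$ (Proposition 1).
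4. **A computational gap.** Assume the planted clique conjecture and polynomial $d\ge m^4$. Then the rate in (3) is optimal up to $m^{\varepsilon}$ among polynomial-time reachability rules with convex weights of size $O(1/m)$ (Theorem 3). Both of our rules have such weights.

Section 2 reviews related work, and Section 3 collects the tools. Section 4 defines the problem, and Section 5 presents the attack and the rules. Section 6 contains the analysis, and Section 7 compares the rates with those of existing rules.

## 2 Related work

**Private robust aggregation.** Allouah et al. [2] established a trade-off between privacy, robustness and utility. Their rule SMEA has error controlled by the top eigenvalue of the benign covariance, which gives the optimal order $\sigma^2d/m$ in our model. Xiang et al. [3] treat user-level privacy with a trusted server. The lower bounds in these works apply to unrestricted algorithms, so they do not measure what clustering loses.

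**Neighbour-based defences.** Examples are Krum [4], FLAME [5] and nearest-neighbour mixing [6]. The best general guarantee we know for such rules is $O(f/m)$ times the total benign variance [6]; see also [7]. It holds for arbitrary inputs, but it gives only $O(\sigma^2d)$ here when $f=\Theta(m)$. Our rules do better by using the randomness of the privacy noise.

Earlier attacks hide in benign variance [8] or in privacy noise [9], and the geometric median is known to have dimension-dependent bias [10]. These results concern particular defences. We know of no earlier minimax result for reachability information.

**Theta functions and random graphs.** Our programs adapt the theta functions of Lovász [11] and Schrijver [12]. The square root in our rates reflects the order $\sqrt n$ of theta on dense random graphs [13].

Fernandez and Zhu [14] bound the spectrum of sparse spherical graphs with a $\sqrt{\log n}$ loss. To avoid that loss in our range, we prove an auxiliary estimate by splitting coordinates according to size, in the manner of Kahn–Szemerédi and Feige–Ofek [15]. The hardness proof uses the standard conversion of edges into Gaussian entries [16], and a hybrid over several planted cliques as in [17].

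## 3 Preliminaries

We write $J$ for the all-ones matrix, $J_S$ for the matrix that is one on $S\times S$ and zero elsewhere, and $\beta(S)=\sum_{i\in S}\beta_i$. Matrix norms are spectral unless marked $F$. The letters $c,C$ denote positive constants that may change between lines.

### 3.1 Gaussian vectors

Let $z_1,\dots,z_n\sim N(0,I_d)$ be independent, and let $Z$ have these rows. Put
$$u_i=z_i/\|z_i\|,\qquad a_i=(\|z_i\|^2-d)/\sqrt{2d}.$$
The directions $u_i$ are uniform on the sphere and independent of the $a_i$. Each $a_i$ has mean 0 and variance 1.

**Fact 1** [18]. For $n\le d$, with probability at least $1-2e^{-n/2}$, all singular values of $Z$ lie in $[\sqrt d-2\sqrt n,\sqrt d+2\sqrt n]$.

If $d\ge400n$, this event implies
$$\|ZZ^\top-dI\|\le5\sqrt{nd}\le d/4,\qquad \sum_iu_iu_i^\top\preceq2I.\tag{1}$$
In particular, $\sum_{j\ne i}\langle z_i,z_j\rangle^2\le25nd$ for every $i$.

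**Fact 2.** If $t,\tau\ge0$, $t^2\le\sqrt{2d}$ and $(\tau+1)^4\le d$, then
$$\Pr[a_1>t+1]\le e^{-t^2/2},\qquad \Pr[\sqrt d\langle u_1,u_2\rangle\ge\tau]\ge\tfrac16e^{-(\tau+2)^2/2}.$$

The first bound follows from the chi-square inequality of [19]. For the second, take $u_2$ to be the first basis vector. The event holds if the first coordinate of $z_1$ is at least $\tau+1$ and the remaining coordinates have squared norm at most $d$. These two events are independent, and the latter has probability at least $1/2$.

**Fact 3** [20]. If $d/n^3\to\infty$, then $ZZ^\top$ is within total variation distance $o(1)$ of $dI+\sqrt d\,X$. Here $X$ is symmetric with independent entries, $N(0,2)$ on the diagonal and $N(0,1)$ above it.

### 3.2 Correlation and covering

**Fact 4** (spherical Brascamp–Lieb inequality [21]). Let $v_j$ be unit vectors and $c_j>0$, with $\sum_jc_jv_jv_j^\top\preceq I$. For $u$ uniform on the sphere and measurable $g_j\ge0$,
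$$\mathbb E\prod_jg_j(\langle u,v_j\rangle)^{c_j/2}\le\prod_j\big(\mathbb E\,g_j(\langle u,v_j\rangle)\big)^{c_j/2}.$$

**Fact 5** [22]. The $s\times s$ matrices of rank at most $j$ and Frobenius norm 1 have a $1/4$-net, in that norm, of size at most $36^{(2s+1)j}$.

### 3.3 Planted clique

Only Theorem 3 uses the following conjecture. As usual in such reductions, algorithms may perform real arithmetic and sample Gaussian variables.

**Planted clique conjecture** (see [16]). Fix $p\in(0,1/2]$ and $\varepsilon>0$, and let $\kappa_n\le n^{1/2-\varepsilon}$. Every sequence of randomized polynomial-time tests, possibly non-uniform, has advantage $o(1)$ in distinguishing $G(n,p)$ from $G(n,p)$ with a clique planted on $\kappa_n$ random vertices.

## 4 Problem description

### 4.1 System model

**Assumption 1.** Before corruption, client $i$ holds
$$x_i=\mu+h_i+\sigma z_i\in\mathbb R^d.$$
Here $\mu$ is the unknown target, the $z_i$ are independent standard Gaussian vectors, and the offsets satisfy $\|h_i\|\le\zeta\sigma$.

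For example, suppose whole updates are clipped to norm $C_{\rm clip}$ and $\mu$ is their mean. Then one may take $\zeta=2C_{\rm clip}/\sigma$, which is bounded under local client-level Gaussian privacy with fixed parameters. If all clients use a common coordinate mask, $d$ is the number of perturbed coordinates.

### 4.2 Threat model

The attacker sees $\mu$ and all the $x_i$. It chooses a set $F$ of at most $f$ clients and replaces their vectors. The server receives $w_1,\dots,w_m$, where $w_i=x_i$ for the *benign* clients $i\notin F$.

**Assumption 2.** The constants $\eta\in(0,1/2)$ and $\zeta\ge0$ are fixed, $f\le(1/2-\eta)m$, $d\ge400m$, and $m$ is sufficiently large.

Both assumptions hold throughout the rest of the paper.

### 4.3 Design goal

Let $k=\lceil m/2\rceil$, and let $\mathrm{kDist}_i$ be the $k$-th smallest of the distances $\|w_i-w_j\|$, $j\ne i$.

**Definition 1.** The *view* of the uploads consists of their norms and the matrix
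$$R_{ij}=\max\{\mathrm{kDist}_i,\|w_i-w_j\|\},\qquad 1\le i,j\le m.$$
A *reachability rule* outputs $\hat w=\sum_i\beta_iw_i$, where $\beta\in\mathbb R^m$ is any measurable, possibly randomized, function of the view. It may know $m,f,d$ and $\sigma$. Its *error* is $\mathbb E\|\hat w-\mu\|^2$. The rule is *$\Lambda$-balanced* if it always has $\sum_i\beta_i=1$ and $0\le\beta_i\le\Lambda/m$.

The view determines the radii $\mathrm{Eps}_i$, the adaptive graph built from them, and the median-norm clipping factors. It also determines the inputs used by DBSCAN [23], HDBSCAN* [24] and the local outlier factor [25] when the neighbourhood size is at least $k$. Our lower bounds use only $k\ge m/3$, so for them it does not matter whether a point counts as its own neighbour.

The view does not reveal the exact distance between close neighbours. Krum, FLAME and rules that make general use of a Gaussian-kernel embedding are therefore outside the class. Section 7 treats the embedded form of NARA separately.

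Our goal is to find the smallest worst-case error of a reachability rule.

## 5 Proposed methods

### 5.1 An invisible attack

Call a pair $\{i,j\}$ *free* if its distance is strictly less than both $\mathrm{kDist}_i$ and $\mathrm{kDist}_j$. Let $P$ be the orthogonal projection onto $\mu^\perp$, with $P=I$ when $\mu=0$.

**Lemma 1.** Let $\Gamma$ be the Gram matrix of $Px_1,\dots,Px_m$. Let $\Delta$ be a symmetric nonnegative matrix with zero diagonal, supported on free pairs inside $F$, such that $\Gamma+\Delta\succeq0$. Then there are uploads $w_i$, equal to $x_i$ outside $F$, such that:

- the vectors $Pw_i$ have Gram matrix $\Gamma+\Delta$;
- $\langle w_i,\mu\rangle=\langle x_i,\mu\rangle$ for all $i$;
- $w$ and $x$ have the same view.

*Proof.* Choose vectors $v_i\in\mu^\perp$ with Gram matrix $\Gamma+\Delta$. Those indexed outside $F$ have the same Gram matrix as the corresponding $Px_i$. After an orthogonal transformation of $\mu^\perp$, we may therefore assume $v_i=Px_i$ outside $F$. Put $w_i=v_i+(I-P)x_i$.

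The norms are unchanged, and each squared distance decreases by $2\Delta_{ij}$. In row $i$ of the distance matrix, only entries strictly below $\mathrm{kDist}_i$ change, and they decrease. Hence $\mathrm{kDist}_i$ and $R_{ij}$ are unchanged. ∎

A rule might favour clients with unusually large noise, since few pairs among them are free. The attack therefore sorts clients by noise norm and treats each level separately.

**Algorithm 1: Invisible contraction** (for $h_i=0$ and $f\ge m^{2/3}$)

1. Compute $u_i$ and $a_i$ from $z_i=(x_i-\mu)/\sigma$. Put $L=\lceil1+\sqrt{\ln f}\rceil$.
2. Form the levels $S_1=\{i:a_i\le1\}$, $S_\ell=\{i:\ell-1<a_i\le\ell\}$ for $2\le\ell\le L$, and $S_\infty=\{i:a_i>L\}$.
3. Split the clients into $q=\lceil m/f\rceil$ fixed blocks $F_1,\dots,F_q$ of size at most $f$. Choose $b$ uniformly and corrupt $F_b$.
4. For $\ell\le L$, let $A_{b\ell}$ be the adjacency matrix that joins distinct $i,j\in F_b\cap S_\ell$ when $\sqrt d\langle u_i,u_j\rangle\ge\tau_\ell$, where $\tau_\ell=\ell/\sqrt2+25$.
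5. Put $\Delta_b=\sigma^2\sum_{\ell\le L}\frac{d}{4t_\ell}A_{b\ell}$, with $t_\ell$ defined in (6).
6. Apply Lemma 1 if its hypotheses hold. Otherwise leave the uploads unchanged.

### 5.2 Theta aggregation

The defence relies on the *non-edges* of the neighbourhood graph. Two well-connected uploads that are not neighbours cannot have strongly aligned errors. Many well-spread non-edges then limit the length of the average error.

Let $r$ be the $k$-th smallest of the values $\mathrm{kDist}_i$, and put $K=\{i:\mathrm{kDist}_i\le r\}$. Let $G$ join distinct $i,j\in K$ when $R_{ij}\le r$, which is equivalent to $\|w_i-w_j\|\le r$. Define
$$\mathcal B=\Big\{\beta\in\mathbb R^K:\sum_i\beta_i=1,\ 0\le\beta_i\le\frac2{\eta m}\Big\},$$
$$\mathcal Y=\big\{Y\succeq0:\ Y_{ii}\le1,\ Y_{ij}\le m^{-1/2}\text{ on non-edges of }G\big\},$$
$$\Phi_f(\beta)=\max_{S\subseteq K,\ |S|\le f}\ \max_{Y\in\mathcal Y}\ \sum_{i,j\in S}\beta_i\beta_jY_{ij}.$$
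The set $\mathcal B$ is nonempty because $|K|\ge m/2$.

**Algorithm 2: Theta aggregation**

1. Compute $K$ and $G$.
2. Choose $\beta\in\mathcal B$ in one of two ways.
   - *Exact version:* minimize $\Phi_f(\beta)$.
   - *SDP version:* minimize $t$ over $(\beta,M,t)$, to additive accuracy $m^{-2}$, subject to
$$M\succeq\beta\beta^\top,\quad M_{ii}\le t\sqrt m,\quad M_{ij}=0\text{ on edges},\quad0\le M_{ij}\le t\text{ on non-edges}.\tag{2}$$
3. Output $\sum_{i\in K}\beta_iw_i$.

Both versions are $(2/\eta)$-balanced reachability rules. Program (2) is always feasible, for instance with $M=\|\beta\|^2I$. It is a semidefinite program in $O(m^2)$ variables, and it does not use $f,\sigma$ or $\zeta$.

## 6 Theoretical analysis

In the proofs we rescale so that $\sigma=1$.

### 6.1 The graph generated by the noise

**Lemma 2.** Let $u_1,\dots,u_n$ be independent uniform directions in dimension $d\ge400n$. Fix an interval. Let $A$ be the adjacency matrix that joins $i\ne j$ when $\langle u_i,u_j\rangle$ lies in it. Let $p$ be the edge probability, and put $W=A-p(J-I)$. With probability at least $1-Cn^{-10}$, both of the following hold, with $C$ absolute.

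(a) Every principal submatrix $W_S$ is a sum $W'+W''$ with $\|W'\|\le C\sqrt{|S|}$ and $\|W''\|_F^2\le C|S|\ln n$.

(b) $\|W\|\le C(\sqrt{np}+n^{0.45})$.

*Proof.* We may assume that $n$ is large and $p>0$. Let $E$ be the event $\sum_iu_iu_i^\top\preceq2I$. By (1), it fails with probability at most $2e^{-n/2}$.

*Tail bounds.* Put $\psi(t)=\frac14\ln\mathbb Ee^{4tW_{12}}$. Hoeffding's lemma gives $\psi(t)\le t^2/2$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\psi(t)\le4pt^2$ for $|t|\le1/4$.

Condition on directions $(u_j)_{j\in S}$ with $\sum_{j\in S}u_ju_j^\top\preceq2I$. For $i\notin S$, Fact 4 with $c_j=1/2$ gives
$$\mathbb E_{u_i}\exp\Big(\sum_{j\in S}t_jW_{ij}\Big)\le\exp\Big(\sum_{j\in S}\psi(t_j)\Big).\tag{3}$$
The condition defining $E$ passes to subfamilies. Integrating out $u_n,u_{n-1},\dots$ in turn therefore yields
$$\mathbb E\Big[1_E\exp\Big(\sum_{i>j}t_{ij}W_{ij}\Big)\Big]\le\exp\Big(\sum_{i>j}\psi(t_{ij})\Big).$$
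Fix a matrix $T$ with $\|T\|_F\le1$ and entries at most $b$ in absolute value. Take $t_{ij}=\lambda(T_{ij}+T_{ji})$. Markov's inequality, first with $\lambda=\sqrt v$ and then with $\lambda=\min\{\sqrt{v/p},1/(8b)\}$, gives
$$\Pr[E,\ \langle T,W\rangle\ge2\sqrt v]\le e^{-v},\tag{4}$$
$$\Pr[E,\ \langle T,W\rangle\ge C(\sqrt{pv}+bv)]\le e^{-v}.\tag{5}$$

*Part (a).* Let $|S|=s$ and $j=\lceil\ln n\rceil$. Let $\Sigma$ be the maximum of $\langle T,W_S\rangle$ over matrices $T$ of rank at most $j$ and Frobenius norm 1. Then $\Sigma^2$ is the sum of the $j$ largest squared singular values of $W_S$.

A matrix of rank at most $2j$ splits into two orthogonal matrices of rank at most $j$. So $\Sigma$ exceeds the maximum over the net of Fact 5 by at most $\sqrt2\,\Sigma/4$. Apply (4) with $v=Cs\ln n$, and take a union bound over the net, the at most $n^s$ sets $S$, and all $s$. This gives $\Sigma^2\le Cs\ln n$ for every $S$.

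Take $W''$ to be a best approximation of $W_S$ of rank at most $j$. Then $\|W''\|_F=\Sigma$ and $\|W'\|\le\Sigma/\sqrt j$.

*Part (b).* Split a unit vector by coordinates as $y=y_1+y_2+y_3$. The parts contain the entries whose absolute values lie in $[0,n^{-0.4}]$, $(n^{-0.4},n^{-0.2}]$ and $(n^{-0.2},1]$, respectively. Then
$$y^\top Wy=(y_2+y_3)^\top W(y_2+y_3)+y_1^\top W(y_1+2y_2)+2y_1^\top Wy_3 .$$

The vector $y_2+y_3$ has at most $n^{0.8}$ nonzero entries. By (a), the first term is $O(n^{0.4}\sqrt{\ln n})$.

For the second term, consider the two convex bodies $\{\|x\|_2\le1,\ \|x\|_\infty\le n^{-\gamma}\}$ with $\gamma=0.4$ and $\gamma=0.2$. Each has a $1/4$-net of size at most $9^n$ in its own norm. The maximum of a bilinear form over the two bodies is at most twice its maximum over the nets. Applying (5) with $b=n^{-0.6}$ and $v=6n$ bounds this term by $C(\sqrt{np}+n^{0.4})$.

For the third term, put $s=\lfloor n^{0.4}\rfloor$. Fix a set $S$ of size $s$ and a unit vector $x$ supported on it. The variables $X_i=(Wx)_i^2$ lie in $[0,s]$, so the rows in $S$ contribute at most $s^2$ to $\|Wx\|^2$.

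Under the conditioning in (3), the other $X_i$ are independent. Comparing second-order terms in (3) gives $\mathbb EX_i\le8p$, and hence $\mathbb Ee^{X_i/s}\le1+16p/s$. Thus
$$\Pr[E,\ \|Wx\|^2>s^2+16np+sv]\le e^{-v}.$$
Take $v=Cs\ln n$ and a union bound over $S$ and a $1/2$-net of size $5^s$. This gives $\|Wy_3\|\le C(\sqrt{np}+n^{0.4}\sqrt{\ln n})$ for all $y$. Adding the three bounds proves (b). ∎

### 6.2 Lower bound

Assume $h_i=0$ and, for now, $f\ge m^{2/3}$. Put $\theta_1=1$ and $\theta_\ell=e^{-(\ell-2)^2/2}$ for $\ell\ge2$. Define
$$n_\ell=\lceil2f\theta_\ell\rceil,\qquad p_\ell=\Pr[\sqrt d\langle u_1,u_2\rangle\ge\tau_\ell],$$
$$t_\ell=C_0\big(\sqrt{n_\ell p_\ell}+n_\ell^{0.45}\big),\qquad\gamma_\ell=\frac{dp_\ell}{4t_\ell},\tag{6}$$
where $C_0$ is one more than the constant in Lemma 2(b).

**Lemma 3.** We have $\sum_{\ell\le L}1/\gamma_\ell\le C\sqrt f/d$. Moreover, with probability $1-o(1)$, all of the following hold: (1) with $n=m$; the bound $|S_\infty|\le2m/\sqrt f$; and, for every $b$, the hypotheses of Lemma 1 together with
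$$\Gamma+\Delta_b\succeq\frac d4I+\sum_{\ell\le L}\gamma_\ell J_{F_b\cap S_\ell}.\tag{7}$$

*Proof.* *The sum.* For $\ell\le L$ we have $\theta_\ell\ge f^{-1/2}$. By the definition of $n_\ell$ and Fact 2,
$$n_\ell\le Cfe^{-\ell^2/2+2\ell},\qquad1/p_\ell\le Ce^{\ell^2/4+C\ell}.$$
Consequently
$$\sum_\ell\sqrt{n_\ell/p_\ell}\le C\sqrt f\sum_\ell e^{-\ell^2/8+C\ell}\le C\sqrt f,$$
$$\sum_\ell n_\ell^{0.45}/p_\ell\le Cf^{0.45}Le^{0.025L^2+CL}=f^{0.475+o(1)}.$$
These prove the first claim.

*The selected pairs are free.* With probability $1-o(1)$, (1) holds and at most $m/8$ indices have $a_j<-4$. The latter follows from Chebyshev's and Hoeffding's inequalities. By (1), for each $i$ at most $m/9$ indices $j\ne i$ have $|\langle z_i,z_j\rangle|>15\sqrt d$. Now
$$\|z_i-z_j\|^2=\|z_i\|^2+d+\sqrt{2d}\,a_j-2\langle z_i,z_j\rangle.$$
For all but $m/4<k$ indices $j$, this is at least $\|z_i\|^2+d-36\sqrt d$. Hence $\mathrm{kDist}_i^2$ is at least the same quantity.

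It follows that a pair in $S_\ell$ is free whenever $\langle z_i,z_j\rangle>(\ell/\sqrt2+18)\sqrt d$. Every edge of $A_{b\ell}$ satisfies this. Indeed, $\|z_i\|\|z_j\|\ge d$ if $\ell\ge2$, and $\|z_i\|\|z_j\|\ge3d/4$ if $\ell=1$.

*The matrix bound.* By Fact 2, a client belongs to $S_\ell$ with probability at most $\theta_\ell$, and to $S_\infty$ with probability at most $f^{-1/2}$. Chernoff's bound gives the claim about $S_\infty$, and also $|F_b\cap S_\ell|\le n_\ell$ for all $b,\ell$, with probability $1-o(1)$.

Condition on the norms, and pad each set $F_b\cap S_\ell$ to $n_\ell$ points with independent directions. Since $\sqrt f\le n_\ell\le m$, Lemma 2 applies. The total failure probability is at most $CqLf^{-5}=o(1)$. Thus, on the coordinates $F_b\cap S_\ell$,
$$A_{b\ell}\succeq p_\ell J-t_\ell I.$$
These coordinate sets are disjoint. Fact 1 applied in $\mu^\perp$ gives $\Gamma\succeq(d/2)I$ with probability $1-o(1)$, and (7) follows. ∎

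**Theorem 1 (lower bound).** Let all $h_i=0$. For every $\mu$ there is an attack that leaves the view unchanged and under which every reachability rule satisfies
$$\mathbb E\|\hat w-\mu\|^2\ge c\min\Big\{\|\mu\|^2,\ \sigma^2d\Big(\frac1m+\frac{f^{3/2}}{m^2}\Big)\Big\}.$$
The constant $c>0$ is absolute.

*Proof.* Suppose $f\ge m^{2/3}$, and use Algorithm 1. Fix an outcome in the event of Lemma 3, and fix the rule's randomness. The view does not depend on $b$, so neither does $\beta$.

Let $e$ be the squared error averaged over $b$. By (7) and Cauchy–Schwarz over the $q$ blocks,
$$e\ge\frac d4\|\beta\|^2+\frac1{q^2}\sum_{\ell\le L}\gamma_\ell\,\beta(S_\ell)^2.$$
Put $s=\sum_i\beta_i$. Using $\beta(S_\infty)^2\le|S_\infty|\|\beta\|^2$ and Cauchy–Schwarz over the levels,
$$s^2\le\Big(\frac{4|S_\infty|}d+q^2\sum_{\ell\le L}\frac1{\gamma_\ell}\Big)e\le\frac{Cm^2}{df^{3/2}}\,e.$$
Also $s^2\le m\|\beta\|^2\le4me/d$. If $s\ge1/2$, these two inequalities give the required bound on $e$.

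If $s<1/2$, we may assume $\mu\ne0$. For every $b$, the component of the error along $\mu$ is
$$(s-1)\|\mu\|+\Big\langle\sum_i\beta_iz_i,\ \mu/\|\mu\|\Big\rangle.$$
Its absolute value is at most $\sqrt e$. By (1), the second term has absolute value at most $\sqrt{5d/4}\,\|\beta\|\le\sqrt{5e}$. Hence $\|\mu\|/2\le(1+\sqrt5)\sqrt e$.

The event of Lemma 3 has probability at least $1/2$, so taking expectations proves the claim. If $f<m^{2/3}$, the term $1/m$ dominates. The same argument then applies with no attack, using only $e\ge(d/4)\|\beta\|^2$. ∎

### 6.3 Upper bounds

In this subsection constants may depend on $\eta$ and $\zeta$. Put $y_i=w_i-\mu$, and call $i$ *regular* if $|a_i|\le3/\sqrt\eta$.

Let $A$ be the adjacency matrix that joins $i\ne j$ when $\sqrt d\langle u_i,u_j\rangle\le-\tau$, for a constant $\tau$ chosen below. Its edge probability satisfies $p\ge c$, by Fact 2 and symmetry.

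Let $\mathcal E$ be the event that (1) holds, at most $\eta m/4$ indices are irregular, and the conclusions of Lemma 2 hold for $A$. It depends only on the noise, and $\Pr[\mathcal E^c]\le Cm^{-10}$.

**Lemma 4.** On $\mathcal E$, the following hold under every attack.

(a) For every $\beta\in\mathcal B$, $\ \|\sum_i\beta_iy_i\|^2\le Cd\,(1/m+\Phi_f(\beta))$.

(b) The set $H$ of regular benign clients in $K$ has size at least $\eta m/2$. Every edge of $A$ inside $H$ is a non-edge of $G$.

*Proof.* *The radius.* Fix a regular benign client $i$. By (1), at most $\eta m/4$ indices $j\ne i$ have $|\langle z_i,z_j\rangle|>10\sqrt{d/\eta}$. Thus at least $m-f-1-\eta m/2\ge k$ benign clients $j\ne i$ are regular and have a smaller inner product.

For these clients,
$$\|w_i-w_j\|^2\le(\|z_i-z_j\|+2\zeta)^2\le2d+C\sqrt d.$$
There are at least $k$ choices of $i$, so
$$r^2\le2d+C\sqrt d.\tag{8}$$

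*Part (a).* Let $i\in K$, benign or not. Among its $k$ nearest neighbours is a set $N$ of at least $\eta m/2$ regular benign clients. For $j\in N$ we have $\|y_i-z_j\|\le r+\zeta$. By (1), the mean of $(z_j)_{j\in N}$ has norm at most $C\sqrt{d/m}$. Squaring and averaging over $N$ gives
$$\|y_i\|^2\le r^2-d+C\sqrt d+C\|y_i\|\sqrt{d/m}.$$
By (8), this first implies $\|y_i\|\le C\sqrt d$. Since $d\ge m$, it then implies $\|y_i\|^2\le r^2-d+Cd/\sqrt m$.

For a non-edge $\{i,j\}$ of $G$, it follows that
$$2\langle y_i,y_j\rangle<\|y_i\|^2+\|y_j\|^2-r^2\le r^2-2d+Cd/\sqrt m\le C'd/\sqrt m.$$
The Gram matrix of $(y_i)_{i\in K}$, divided by $Cd$ for a large enough $C$, therefore belongs to $\mathcal Y$. So the corrupted clients contribute a vector of squared norm at most $Cd\,\Phi_f(\beta)$.

The benign clients contribute a vector of norm at most $\zeta+\|Z\|\|\beta\|\le C\sqrt{d/m}$. This proves (a).

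*Part (b).* We have $|H|\ge k-f-\eta m/4\ge\eta m/2$. For an edge of $A$ inside $H$,
$$\|z_i-z_j\|^2\ge2d-C\sqrt d+\tfrac32\tau\sqrt d.$$
Neither this constant nor the one in (8) depends on $\tau$. Choose $\tau$ so large that the right side exceeds $(r+2\zeta)^2$. Then $\|w_i-w_j\|>r$. ∎

**Lemma 5.** On $\mathcal E$, let $\beta^*$ be uniform on $H$. Then $\beta^*\in\mathcal B$, and:

(a) $\Phi_f(\beta^*)\le C(1/m+f^{3/2}/m^2)$;

(b) program (2) has a feasible point with $\beta=\beta^*$ and $t\le C/m^2$.

*Proof.* Membership in $\mathcal B$ follows from Lemma 4(b).

(a) Take $S\subseteq H$ of size $s\le f$ and $Y\in\mathcal Y$, and restrict all matrices to $S$. Put $Q=Y+Y\circ Y$, where $\circ$ is the entrywise product. Then $Q\succeq0$ by the Schur product theorem, $\operatorname{tr}Q\le2s$, and $\|Q\|_F\le2\|Y\|_F$.

On an edge of $A$ we have $-1\le Y_{ij}\le m^{-1/2}$, and hence $Q_{ij}\le2/\sqrt m$. Use $pJ=A+pI-W'-W''$, with the decomposition of Lemma 2(a):
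$$p\big(\langle J,Y\rangle+\|Y\|_F^2\big)=p\langle J,Q\rangle\le\frac{2s^2}{\sqrt m}+2s+Cs^{3/2}+2\|W''\|_F\|Y\|_F.$$
The last term is at most $p\|Y\|_F^2+\|W''\|_F^2/p$, so the terms $p\|Y\|_F^2$ cancel. Therefore
$$\langle J,Y\rangle\le C(s^{3/2}+s\ln m)\le C(f^{3/2}+m).$$
For the last step, consider separately $s\ge\ln^2m$ and $s<\ln^2m$. Dividing by $|H|^2$ proves (a).

(b) Lemma 2(b) gives $A_H+C\sqrt m\,I\succeq pJ$ on $H$. Take $M=(A_H+C\sqrt m\,I)/(p|H|^2)$, extended by zero. It vanishes on the edges of $G$ by Lemma 4(b), and it satisfies (2) with $t\le C/m^2$. ∎

**Theorem 2 (upper bounds).** For every $\mu$, all offsets allowed by Assumption 1, and every attack, Algorithm 2 satisfies
$$\mathbb E\|\hat w-\mu\|^2\le C_{\eta,\zeta}\,\sigma^2d\cdot\begin{cases}1/m+f^{3/2}/m^2&\text{(exact version)},\\ 1/m+f/m^{3/2}&\text{(SDP version)}.\end{cases}$$

*Proof.* On $\mathcal E$, the first bound follows from Lemmas 4(a) and 5(a). For the second, take any feasible point of (2), any $Y\in\mathcal Y$, and any $S$ with $|S|\le f$. Then
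$$\sum_{i,j\in S}\beta_i\beta_jY_{ij}\le\langle M_S,Y_S\rangle\le ft\sqrt m+f^2t/\sqrt m\le2ft\sqrt m.$$
By Lemma 5(b), the computed point has $t\le C/m^2$. Lemma 4(a) now gives the second bound on $\mathcal E$.

It remains to control $\mathcal E^c$. Put $D=\zeta+\max_j\|z_j\|$. There are more than $k$ benign clients, so $r\le2D$. Since $k>f$, each member of $K$ is within $r$ of a benign upload. Thus $\|\hat w-\mu\|\le3D$ always.

We have $\mathbb ED^4\le Cmd^2$. By Cauchy–Schwarz, $\mathcal E^c$ contributes at most $Cdm^{-9/2}$ to the error. ∎

Theorems 1 and 2, together with the rule $\hat w=0$, determine the minimax error.

**Corollary 1.** For every $\rho\in(0,\infty]$, the minimax error of reachability rules over $\|\mu\|\le\rho$, all allowed offsets and all attacks is
$$\Theta_{\eta,\zeta}\Big(\min\Big\{\rho^2,\ \sigma^2d\Big(\frac1m+\frac{f^{3/2}}{m^2}\Big)\Big\}\Big).$$

### 6.4 Computational lower bound

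The two bounds in Theorem 2 differ for $\sqrt m\ll f\ll m$. We show that planted cliques account for this difference among balanced rules.

Fix $\Lambda\ge1$, $\varepsilon\in(0,1/4)$ and a polynomial-time $\Lambda$-balanced reachability rule. Let $\mu=h_i=0$, $m^4\le d\le m^{O(1)}$ and $f\ge\sqrt m$. Put $\kappa=\lfloor m^{1/2-\varepsilon}\rfloor$ and $N=\lfloor f/\kappa\rfloor\ge2$. Choose a constant $a_*\ge1$ with $\Pr[N(0,1)>a_*]\le1/(2\Lambda)$. Set $\tau=a_*+3$ and $p=\Pr[N(0,1)\ge\tau]$.

Define a model $\mathcal M_n$ as follows.

1. Choose disjoint sets $B_1,\dots,B_n$ of $\kappa$ clients uniformly at random.
2. Draw independent standard Gaussians $a_i$ and $g_{ij}=g_{ji}$. For pairs inside one $B_b$, condition $g_{ij}$ to be at least $\tau$.
3. Put $\Gamma=dI+\sqrt d\,X$, where $X_{ii}=\sqrt2a_i$ and $X_{ij}=g_{ij}$.

Let $\beta$ be the rule's weights on vectors with Gram matrix $\Gamma$, or uniform weights if $\Gamma$ is not positive semidefinite. The view can be computed from $\Gamma$ in polynomial time. Write $B_b'=\{i\in B_b:a_i\le a_*\}$.

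**Lemma 6.** Under the planted clique conjecture, for all large $m$ there is $n\in\{N-1,N\}$ such that $\mathbb E\,\beta(B_b')\ge\kappa/(3m)$ in $\mathcal M_n$ for every $b$.

*Proof.* Put $\phi_v=m\beta_v1[a_v\le a_*]/\Lambda\in[0,1]$. In $\mathcal M_n$, let $\pi_n$ be its mean for a random $v$ inside the planted sets, and $\pi_n'$ its mean for a random $v$ outside them. By symmetry, $\mathbb E\,\beta(B_b')=\Lambda\kappa\pi_n/m$.

Balancedness gives $\mathbb E\sum_v\beta_v1[a_v>a_*]\le1/2$. Hence
$$\max\{\pi_{N-1},\pi'_{N-1}\}\ge1/(2\Lambda).$$
It therefore suffices to prove $\pi_N=\pi'_{N-1}+o(1)$.

Sample $B_1,\dots,B_{N-1}$ and a client $v$ outside them. Let $U$ consist of the remaining clients, so $|U|\ge m/2-1$. Include each member of $U$ in $U'$ independently with probability $p$. Given a graph on $U'$, proceed as follows.

- For $j\in U$, draw $g_{vj}$ conditioned to be at least $\tau$ if $j\in U'$, and below $\tau$ otherwise.
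- For $i,j\in U'$, draw $g_{ij}$ conditioned to be at least $\tau$ on edges, and below $\tau$ on non-edges.
- Draw all other variables as in $\mathcal M_{N-1}$, and accept with probability $\phi_v$.

If the graph is $G(|U'|,p)$, the acceptance probability is $\pi'_{N-1}$.

If the graph has a planted clique of size $\kappa-1$, we obtain $\mathcal M_N$ with $v\in B_N$, apart from the law of $|U'|$. That law is $\mathrm{Bin}(|U|,p)$ instead of $\kappa-1+\mathrm{Bin}(|U|-\kappa+1,p)$. A unit shift changes either binomial law by $O(m^{-1/2})$ in total variation, so the discrepancy is $O(\kappa/\sqrt m)=o(1)$. The acceptance probability is thus $\pi_N+o(1)$.

With probability $1-o(1)$ we have $|U'|\ge pm/4$, and then $\kappa\le|U'|^{1/2-\varepsilon/2}$. Suppose $|\pi_N-\pi'_{N-1}|$ stayed above a positive constant along a subsequence. Fixing the best such value of $|U'|$ for each $m$ would give tests contradicting the conjecture. ∎

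**Theorem 3 (computational lower bound).** Assume the planted clique conjecture, and let $m^4\le d\le m^{O(1)}$. Fix $\Lambda\ge1$, $\varepsilon\in(0,1/4)$ and a polynomial-time $\Lambda$-balanced reachability rule. For all large $m$ there is an attack, with $\mu=h_i=0$, under which
$$\mathbb E\|\hat w-\mu\|^2\ge c\,\sigma^2d\big(1/m+f/m^{3/2+\varepsilon}\big).$$

*Proof.* With no attack, (1) gives error at least $cd/m$. This settles $f<\sqrt m$, and otherwise it suffices to obtain the second term.

Take $n$ from Lemma 6, and corrupt $F=B_1\cup\dots\cup B_n$. By Fact 3, the attacker can draw $\Gamma$ from $\mathcal M_n$ so that its benign block equals the Gram matrix of the benign uploads with probability $1-o(1)$.

Also with probability $1-o(1)$, we have $\|X\|_F\le m^{3/2}$, and hence $\Gamma\succeq(d/2)I$. As in the proof of Lemma 1, the attacker then extends the benign uploads to vectors with Gram matrix $\Gamma$. Their squared distances are
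$$\Gamma_{ii}+d+\sqrt d\,(\sqrt2a_j-2g_{ij}).$$

Fix $i$. Except for at most $\kappa$ indices $j$, the variables in parentheses are independent $N(0,6)$. Each is below $-5$ with probability at most $6/25$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every row has at most $m/4+\kappa<k$ values below $-5$. Therefore
$$\mathrm{kDist}_i^2\ge\Gamma_{ii}+d-5\sqrt d\quad\text{for all }i.$$

Inside $B_b'$ we have $\sqrt2a_j-2g_{ij}<-5$, so all pairs there are free. Apply Lemma 1 with $\Delta_{ij}=d/4$ on these pairs. The view is unchanged, and $\Gamma+\Delta\succeq\frac d4\sum_bJ_{B_b'}$. The squared error is consequently at least $\frac d4\sum_b\beta(B_b')^2$.

Since $\beta(B_b')\le\Lambda\kappa/m$, discarding the failure events leaves its expectation at least $\kappa/(4m)$. By Jensen's inequality and $n\kappa\ge f/4$, the error is at least
$$\frac{dn\kappa^2}{64m^2}\ge\frac{c\,df}{m^{3/2+\varepsilon}}.\qquad∎$$

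## 7 Comparison with existing rules

The description of NARA in [1] writes its radius test for the models but runs DBSCAN on a spectral embedding. The next statement covers both readings, with $\mathrm{kDist}_i$ counting other clients as in Section 4.3.

**Proposition 1.** Let $\mu=h_i=0$ and $f\ge1$. Consider either DBSCAN on the uploads with radius $\sigma\sqrt{2d}$ and $\mathrm{MinPts}=k$, or NARA with its radii and its adjacency test evaluated in the same metric. After median-norm clipping and averaging, each has worst-case error $\Omega(\sigma^2df^2/m^2)$.

*Proof.* Work on the event (1). Let all $f$ attackers upload $\sigma\sqrt d\,v/2$, where $v$ is a unit vector orthogonal to the benign uploads. This point is within $\sigma\sqrt{2d}$ of every upload, so fixed-radius DBSCAN puts all clients in one cluster.

In NARA, every client has at least $\lceil m/2\rceil$ neighbours by the definition of its radius. Every client is therefore a core point, and any two clients are adjacent or share a neighbour. Again there is one cluster.

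The attackers have the smallest norms and are not clipped. The output has component $\sigma\sqrt d\,f/(2m)$ along $v$. ∎

**Table 1.** Worst-case error in units of $\sigma^2d$, under Assumptions 1 and 2, with $\mu$ unrestricted.

| Rule | Error | When $f=\Theta(m)$ |
|---|---|---|
| NARA or DBSCAN, as in Proposition 1 | $\Omega(f^2/m^2)$ | $\Omega(1)$ |
| Guarantee for nearest-neighbour mixing [6] | $O((1+f)/m)$ | $O(1)$ |
| Theta aggregation, SDP version | $O(1/m+f/m^{3/2})$ | $O(m^{-1/2})$ |
| Best reachability rule | $\Theta(1/m+f^{3/2}/m^2)$ | $\Theta(m^{-1/2})$ |
| SMEA [2], outside the class | $O(1/m)$ | $O(1/m)$ |

The best reachability rule loses a factor of order $1+f^{3/2}/m$ relative to unrestricted aggregation. This factor does not depend on $d$ or $\sigma$. Within our assumptions, perturbing fewer coordinates lowers the error proportionally but leaves this relative loss unchanged. To remove it, a rule that outputs a weighted sum needs information outside the view, such as the exact distances between close neighbours.

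## 8 Conclusion

We determined the minimax error of aggregation from reachability distances and norms under high-dimensional Gaussian noise. For a constant fraction of attackers it is $\Theta(\sigma^2d/\sqrt m)$. A semidefinite program attains this rate. It improves on density clustering followed by clipping by a factor of order at least $\sqrt m$, and it remains a factor of order $\sqrt m$ above covariance-based aggregation.

The results concern a single round and are asymptotic. Their constants are large, and we report no experiments. The upper bounds require heterogeneity of the order of $\sigma$, which record-level privacy need not provide. The computational lower bound is conditional, and it covers only balanced rules with $d\ge m^4$. Whether an unbalanced polynomial-time rule can attain the minimax rate for all $f$ remains open.
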